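# Conditional Lower Bounds on the Time Needed to Find Critical Points of Max-Quad Functions and Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound from below the running time of algorithms which compute approximate critical points of an explicitly given nonconvex function. The algorithm knows all coefficients, and its cost may depend polynomially on their encoding length. We assume the randomized strong exponential time hypothesis and the existence of indistinguishability obfuscation and injective pseudorandom generators. For a maximum of quadratics, the exponent of $1/\varepsilon$ is then at least $2$ if a point within distance $\varepsilon$ of an $\varepsilon$-critical point is required. It is at least $3/2$ if the bundle stopping test must hold with tolerance $\varepsilon$. For a gradient of norm at most $\varepsilon$ of a quartic polynomial it is at least $4/3$. The instances have bounded coefficients and bounded initial gap, and their dimension grows like a small power of $1/\varepsilon$. The exponent $2$ is attained by first-order proximity control. All three bounds come from one unconditional reduction.

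**Key words:** *nonsmooth programming, nonconvex programming, proximity control, lower bounds, fine-grained complexity*

**Mathematics Subject Classification:** *90C26, 90C60, 49J52, 68Q17*

## 1 Introduction

Consider the program

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x),\tag{1.1}$$

where the $f_i$ are explicitly given, nonconvex polynomials of low degree. We ask how much time is needed to satisfy the optimality condition $0\in\partial f(x)$ up to a tolerance $\varepsilon$, if every feature of the data may be exploited.

The question comes from the proximity control method of Noll, Prot and Rondepierre [22]. They replace the subgradient oracle by a model of $f$, through which the user can bring in knowledge of the problem. Their model is the sum of a convex first-order part and one quadratic form. In [22, Remark 3.2] they ask why richer second-order terms should not be allowed, and answer that the tangent program might become impractical. Their first test problem is (1.1) with quadratic $f_i$, the max-quad function. This leaves open whether a better model, or an entirely different algorithm, could be substantially faster once all computations are counted.

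Most complexity theory for (1.1) counts evaluations. First-order models need $O(\varepsilon^{-2})$ of them [8, 11], and models of order $p$ need $O(\varepsilon^{-(p+1)/p})$ [4, 9, 21]. Lower bounds of the same kind are known [7, 20]. They cannot settle our question, because a single second-order evaluation of all pieces reveals a max-quad function completely. Moreover, they use very large dimensions, so they do not exclude a saving in $\varepsilon$ bought with a polynomial factor in $n$. Among results which account for the subproblems, Hinder [14] reaches the exponent $4/3$ for smooth functions. Hinder and Ye [15] reach $7/4$ for Fritz John points under nonconvex constraints.

A second line of work treats explicit data at high accuracy. Hubáček and Yogev [16] derive hardness of continuous local search from obfuscation. Fearnley, Goldberg, Hollender and Savani [12, 13] prove that computing KKT points is complete for the class CLS, even for quadratic programs. See [25] for cubic models. These results speak against running times polynomial in $\log(1/\varepsilon)$. They do not determine the exponent of $1/\varepsilon$.

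We give an unconditional reduction which preserves this exponent. A faster algorithm for (1.1) would find an end of any verifiable computation of length $T$ in about $T^{1-\delta}$ steps (Theorem 6.1). This is impossible if the randomized strong exponential time hypothesis holds and indistinguishability obfuscation and injective pseudorandom generators exist. Under these assumptions, Theorem 7.2 gives the following lower bounds on the exponent of $1/\varepsilon$, for algorithms which are polynomial in the size of the data.

| Objective | Required output | Exponent at least |
|---|---|---|
| max-quad | point within $\varepsilon$ of some $x$ with $\operatorname{dist}(0,\partial f(x))\le\varepsilon$ | $2$ |
| max-quad | aggregate subgradient and linearization error at most $\varepsilon$ | $3/2$ |
| quartic polynomial | $\lVert\nabla f(x)\rVert\le\varepsilon$ | $4/3$ |

The first exponent is attained by the simplest proximity control step, with no second-order term. The third is the exponent of Hinder's method. We prove no matching upper bound for the second.

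The main difficulty is a conflict of scales. To fit many steps of a computation into a bounded decrease of $f$, each step must take place in a very narrow valley. With bounded coefficients a narrow valley has low walls, so an algorithm might cross them and jump ahead. We therefore store checkpoints of the computation at several scales. A checkpoint which accounts for a long stretch sits in a wide and deep well, and the next finer scale steers it there. Since the states of the computation are unique, no other critical points appear.

Several ingredients have earlier sources. Our computational problem is a variant of the verifiable lines of [1, 5], and the hierarchy of checkpoints resembles Bennett's pebbling [3]. Gates enforced by graded penalties, with multipliers that perform back-propagation, occur in [13]. Section 7 adapts the hybrid argument of [5, 23]. Worst-case hardness and cryptography were combined to produce hard lines in [10].

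**Notation.** $\|\cdot\|$ is the Euclidean norm and $\partial f$ the Clarke subdifferential. Boolean values are $+1$ (true) and $-1$ (false). Running time is measured in bit operations, and a randomized algorithm has to succeed with probability at least $2/3$.

## 2 Programs and Lines

**Definition 2.1.** Let the $f_i$ in (1.1) have rational coefficients, of total encoding length $\langle f\rangle$. We call $f$ *normalized* if it is coercive, $f(0)-\inf f\le1$, and the absolute values of the coefficients of each $f_i$ sum to at most $1$. We consider two classes of normalized functions:

- (M) all $f_i$ have degree at most $2$;
- (Q) $m=1$ and $f$ has degree at most $4$.

**Definition 2.2.** A point $x$ is *$(\varepsilon,\mu)$-critical* if there are $\alpha_i\ge0$ with $\sum\alpha_i=1$ and

$$\Big\|\sum_i\alpha_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad f(x)-\sum_i\alpha_if_i(x)\le\mu.\tag{2.1}$$

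In class (M) we assume $\varepsilon^2\le\mu\le\varepsilon$ and put $\Theta=\varepsilon\sqrt\mu$. In class (Q) we put $\mu=0$ and $\Theta=\varepsilon^{4/3}$. An *approximate solution* is a point within distance $\Theta/\varepsilon$ of an $(\varepsilon,\mu)$-critical point.

**Remark 2.3.** Condition (2.1) is the bundle stopping test for the model

$$\phi(y,x)=\max_i\ f_i(x)+\nabla f_i(x)^\top(y-x).$$

A point is $(\varepsilon,0)$-critical exactly when $\operatorname{dist}(0,\partial f(x))\le\varepsilon$. The outputs in the table are therefore approximate solutions for $\mu=\varepsilon^2$, for $\mu=\varepsilon$, and in class (Q), respectively.

The following upper bound is known [8, 11]. We include the proof for comparison.

**Proposition 2.4.** *For $f$ in class (M), the iteration $x^+=\operatorname{argmin}_y\phi(y,x)+\|y-x\|^2$, started at $0$, meets an $(\varepsilon,\varepsilon^2)$-critical point within $4\varepsilon^{-2}+1$ steps.*

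*Proof.* Let $\alpha$ be the multiplier of the tangent program. Put $g=\sum\alpha_i\nabla f_i(x)$ and $e=f(x)-\sum\alpha_if_i(x)\ge0$. Then $x^+=x-g/2$ and $\phi(x^+,x)=f(x)-e-\|g\|^2/2$. By normalization,

$$f(x^+)\le\phi(x^+,x)+\|x^+-x\|^2=f(x)-e-\|g\|^2/4 .$$

Hence $f$ decreases by at least $\varepsilon^2/4$ unless $x$ is $(\varepsilon,\varepsilon^2)$-critical. □

Next we describe the computations to be encoded.

**Definition 2.5.** A *line* of size $N\ge2$ and length $T$ consists of maps $V:\{\pm1\}^d\to\{\pm1\}$ and $S:\{\pm1\}^d\to\{\pm1\}^d$, where $d\le N$, and of a state $v^0\in\{\pm1\}^d$. The map $V$ and each component of $S$ are given by NAND formulas of depth at most $\log_2N$. A fixed block of bits of a state $v$ encodes an integer $t(v)\ge0$, its *stamp*. We call $v$ *valid* if $V(v)=1$, and we require:

- $(L_1)$ $v^0$ is valid and $t(v^0)=0$.
- $(L_2)$ Distinct valid states have distinct stamps, and these are at most $T$.

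An *end* is a valid state $v$ such that $S(v)$ is not a valid state with stamp $t(v)+1$.

Walking from $v^0$ finds an end in time $N^{O(1)}T$.

## 3 Smooth Model of a Line

Fix a line and integers $B\ge2$, $h\ge1$ with $B^h>T$, and put $K=hBN$. Replacing $N$ by a fixed power, we may assume that it exceeds any given absolute constant. We extend Boolean formulas to the solid cube by reading NAND as $1-\frac12(1+a)(1+b)$. A formula of depth $O(\log N)$ then has values in $[-1,1]$ and Lipschitz constant $N^{O(1)}$.

Let $\theta(t)=10t^3-15t^4+6t^5$ on $[0,1]$, continued by $0$ on the left and by $1$ on the right. This function is of class $C^2$. It satisfies $\theta'\ge\min\{\theta,1-\theta\}$, by symmetry and because $\theta\le5t^2\le\theta'$ on $[0,\frac12]$. Put

$$s(t)=2\theta(2t+\tfrac12)-1,\qquad\vartheta(t)=\theta(2t-\tfrac12)+\theta(-2t-\tfrac12).$$

Then $s(t)=\operatorname{sign}t$ for $|t|\ge\frac14$. Moreover, $\vartheta(t)=0$ for $|t|\le\frac14$ and $\vartheta(t)=1$ for $|t|\ge\frac34$. For $y\in\mathbb R^d$ we apply $s$ componentwise and define

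$$w(y)=\frac{1+V(s(y))}2\prod_{k=1}^d\vartheta(y_k).$$

**Lemma 3.1.**

*(a) If $w(y)=0$, then $\nabla w(y)=0$. If $w(y)>0$, then all $|y_k|>\frac14$, and $s$ is constant near $y$ and equal to the valid state $\operatorname{sign}y$.*

*(b) $y_k\,\partial_kw(y)\ge0$ for all $y$ and $k$.*

*(c) If $\frac13\le w(y)\le\frac23$, then $|\partial_kw(y)|\ge1/(5N)$ for some $k$.*

*Proof.* Zeros of $w\ge0$ are minima, and $w=\prod\vartheta(y_k)$ near every point where $w>0$. This gives (a) and (b). In case (c), some factor satisfies $\frac13\le\vartheta(y_k)\le1-\frac1{3d}$, so that $|\vartheta'(y_k)|\ge\frac2{3d}$. The product of the other factors is at least $\frac13$. □

We now introduce *registers* $y_{\ell,i}\in\mathbb R^d$, with *level* $\ell=1,\dots,h$ and position $i=1,\dots,B$. We write $\mathbf y$ for their collection and put

$$s_{\ell,i}=s(y_{\ell,i}),\qquad I_{\ell,i}=\theta\big(3w(y_{\ell,i})-1\big).$$

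A register is *occupied* if $w>\frac23$, and *empty* if $w<\frac13$.

Starting from $u_h=v^0$, and with the conventions $I_{\ell,0}=1$ and $s_{\ell,0}=u_\ell$, define

$$J_{\ell,i}=I_{\ell,i}\prod_{j=i+1}^B(1-I_{\ell,j}),\qquad u_{\ell-1}=\sum_{i=0}^BJ_{\ell,i}\,s_{\ell,i}\quad(1\le\ell\le h),\qquad u_{-1}=S(u_0).$$

Order the registers by decreasing level, and within a level by increasing position. For $\ell\ge0$ the recursion unrolls to the convex combination

$$u_\ell=v^0\prod_\iota(1-I_\iota)+\sum_\iota s_\iota I_\iota\prod_{\iota'>\iota}(1-I_{\iota'}),\tag{3.1}$$

where $\iota,\iota'$ range over the registers of level greater than $\ell$. If each of these is occupied or empty, $u_\ell$ is the state held by the last occupied one, or $v^0$ if there is none.

Let $e_{\ell,i}(u,v)$ be a formula of depth $O(\log N)$ which tests whether

$$t(v)=t(u)+iB^{\ell-1}.$$

Such formulas exist because addition and comparison have logarithmic depth. The energy of level $\ell$ is

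$$E_\ell(\mathbf y)=-\sum_{i=1}^Be_{\ell,i}(u_\ell,s_{\ell,i})\,w(y_{\ell,i})+\kappa\sum_{i=1}^B\Big(\tfrac12\|y_{\ell,i}\|^2-J_{\ell,i-1}\,u_{\ell-2}^\top y_{\ell,i}\Big).\tag{3.2}$$

The first sum attracts a register to the valid state with the right stamp and repels it from other valid states. The second sum weakly pulls the register after the last occupied one towards $u_{\ell-2}$, and all others towards $0$. The function $E_\ell$ depends only on levels $\ge\ell-1$, and on level $\ell-1$ only through the second sum.

Let $\Omega$ be the box where all coordinates of $\mathbf y$ lie in $[-20,20]$. Expression (3.1) is bounded and is affine in each $I_\iota$ and each $s_\iota$ separately. Its partial derivatives with respect to $\mathbf y$ are therefore at most $N^{O(1)}$, independently of $B$ and $h$. The same holds for $J_{\ell,i}$. Hence on $\Omega$ all partial derivatives of the two sums in (3.2) are bounded by an integer $\Lambda=BN^{O(1)}$. We set

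$$\rho=100N\Lambda,\qquad\kappa=\rho^{-2},\qquad A_\ell=A_h\,\rho^{\ell-h},\qquad E=\sum_{\ell=1}^hA_\ell E_\ell,\tag{3.3}$$

where $A_h>0$ is chosen later. The exponents in our results rest on the fact that $\rho$ is only linear in $B$.

**Lemma 3.2.** *If a coordinate $\xi$ of a register of level $\ell$ satisfies $|\xi|>\frac43$, then $\operatorname{sign}(\xi)\,\partial E/\partial\xi\ge\kappa A_\ell/3$.*

*Proof.* The functions $s$ and $\vartheta$ are constant near $\xi$. Only the explicit occurrences of $\xi$ in the second sum of (3.2) contribute, and the components of $J_{\ell,i-1}u_{\ell-2}$ lie in $[-1,1]$. □

**Proposition 3.3.** *Let $\mathbf y\in\Omega$. Suppose that $|\partial E/\partial\xi|\le\kappa A_\ell/8$ for every $\ell$ and every coordinate $\xi$ of level $\ell$. Then every register is occupied or empty, and $u_0$ is an end of the line.*

*Proof.* i) We prove the first claim by downward induction on $\ell$. Suppose it holds above level $\ell$, so that $u_\ell$ is a state. Suppose also that $\frac13\le w(y_{\ell,i})\le\frac23$. Then $e_{\ell,i}=\pm1$, and this value is unchanged by small moves of $y_{\ell,i}$. By Lemma 3.1(c), the first sum of $E_\ell$ contributes at least $A_\ell/(5N)$ in absolute value to some partial derivative of $E$.

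The other contributions come from the second sums of $E_\ell$ and $E_{\ell+1}$, and from the lower levels. Together they are at most

$$A_\ell\Lambda\Big(\kappa+\rho\kappa+2\sum_{j\ge1}\rho^{-j}\Big)\le\frac{6\Lambda A_\ell}\rho=\frac{0.06\,A_\ell}N .$$

This contradicts the hypothesis.

ii) By i), all $J_{\ell,i}$ and $u_\ell$ are constant near $\mathbf y$. For the register $y=y_{\ell,i}$ we obtain

$$A_\ell^{-1}\nabla_yE=-e_{\ell,i}\nabla w(y)+\kappa\,(y-J_{\ell,i-1}u_{\ell-2}).\tag{3.4}$$

If this register is occupied, then $J_{\ell,i-1}=0$. Were $e_{\ell,i}=-1$, Lemma 3.1 would give every component of (3.4) an absolute value of at least $\kappa/4$. So occupied registers carry the right stamps. Let $i_\ell$ be the last occupied position of level $\ell$, or $0$ if there is none. Then $u_{\ell-1}$ is valid and

$$t(u_{\ell-1})=t(u_\ell)+i_\ell B^{\ell-1}.\tag{3.5}$$

iii) We claim that $i_\ell=B$ whenever $v:=u_{\ell-2}$ is valid with stamp $t(u_{\ell-1})+B^{\ell-1}$. Otherwise consider the empty register $y=y_{\ell,i_\ell+1}$. By (3.5), $v$ has the right stamp for this register. The $k$th component of (3.4), multiplied by $v_k$, is

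$$-e\,v_k\,\partial_kw(y)+\kappa\,(v_ky_k-1),\qquad e=e_{\ell,i_\ell+1}(u_\ell,s(y)).\tag{3.6}$$

Suppose first that $w(y)=0$ or $\operatorname{sign}y=v$. Then the first term of (3.6) is nonpositive for every $k$. Some $k$ has $v_ky_k<\frac34$, since otherwise $w(y)=1$.

In the remaining case, $\operatorname{sign}y$ is a valid state different from $v$. By $(L_2)$ its stamp is wrong, so $e=-1$. Choose $k$ with $v_ky_k<0$. The first term is again nonpositive, by Lemma 3.1(b).

In both cases (3.6) is at most $-\kappa/4$ for some $k$. This contradiction proves the claim.

iv) Suppose $u_0$ is not an end. Then iii) applies with $\ell=1$, so $i_1=B$. By (3.5), it then applies with $\ell=2$, and so on. We arrive at $t(u_{h-1})=B^h>T$, which contradicts $(L_2)$. □

## 4 Polynomial Model of a Line

We now replace $E$ by a function of class (M) or (Q). A *quadratic formula* is a binary tree whose leaves are coordinates of $\mathbf y$ or constants in $[-1,1]$. Each inner node, called a gate, applies a polynomial of degree at most $2$ to its children. The coefficients are rational and bounded by an absolute constant.

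**Lemma 4.1.** *In time $K^{O(1)}$ one can compute a number $\Xi\le K^{O(1)}$ and quadratic formulas $P_1,\dots,P_h$ of depth $O(\log K)$ with the following properties. The formula $P_\ell$ involves only registers of level $\ge\ell-1$. On $\Omega$ all gate values lie in $[-\frac98,\frac98]$, and*

$$\|\Xi\,\nabla P_\ell-\nabla E_\ell\|_\infty\le\kappa/(64\rho).\tag{4.1}$$

*Proof.* i) First allow additional gates which apply $\theta$ to an affine function of their child. Evaluate long products, and the sum (3.1), by balanced trees. The partial sums of (3.1) lie in $[-1,1]$. Pad the scalar summands of (3.2) with zeros until their number $\Xi$ is a power of two, and average them in a balanced tree. This computes $E_\ell/\Xi$ in depth $O(\log K)$, with all gate values in $[-1,1]$. Each branch contains at most two $\theta$-gates, and their arguments lie in $[-41,41]$.

ii) The third derivative of $t\mapsto\theta(50t)$ has bounded variation. Its Chebyshev coefficients on $[-1,1]$ are therefore $O(j^{-4})$ [24, Theorem 7.1]. The Chebyshev polynomials satisfy $|T_j'|\le j^2$. So truncation at degree $D$, with suitably rounded coefficients, has error $O(1/D)$ in the $C^1$ norm.

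The identities $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$ give quadratic formulas of depth $O(\log D)$ with values in $[-1,1]$. We divide the coefficients by an absolute bound for the sum of their moduli, add the terms in a balanced tree, and restore the factor in a last gate.

iii) Substitute this formula for every $\theta$-gate. The gates in i) have bounded first and second derivatives. By induction over their $O(\log K)$ layers, values and gradients change by at most $K^{O(1)}/D$. It suffices to take $D=K^{O(1)}$. The depth remains $O(\log K)$, so the trees have size $K^{O(1)}$. □

Fix an absolute constant $C\ge4$ such that on $[-20,20]^2$ every gate polynomial $q$ is $C$-Lipschitz for the maximum norm and satisfies $4(|q|+20)\le C$. Put $\Gamma=100C^4$ and $L=2+\lceil2\log_2K\rceil$.

**Variables and residuals.** Every gate $j$ of $P_\ell$ receives a variable $z_j$ of level $\ell$, and a residual

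$$r_j=q_j-z_j .$$

Here $q_j$ is the gate polynomial evaluated at the variables of the children. Register coordinates and gate variables are called *main variables*.

Every main variable $\xi$ receives a *chain* of variables $\zeta_1,\dots,\zeta_L$ of the same level, with residuals

$$r_{\xi,i}=\zeta_{i-1}^2-\zeta_i\quad(1\le i\le L),\qquad\zeta_0:=\xi/2 .$$

The chain will keep $\xi$ bounded, while exerting almost no force when $|\xi|\le\frac43$.

**Weights.** Let $H$ be a sufficiently large fixed power of $K$. The symbol $\mathsf P$ denotes quantities bounded by a fixed power of $K$ *which does not depend on the choice of $H$*. Examples are $\rho$, $1/\kappa$, $\Xi$, $5^L$ and the number of variables. There are finitely many occurrences of $\mathsf P$ below, and $H$ is chosen to dominate them.

Let $p=1$ in class (M) and $p=2$ in class (Q), and put $\psi(r)=|r|^p/p$. Set

$$A_h=H^{-4},\qquad b_\ell=A_\ell+\mu,\qquad\gamma_\ell=A_\ell/H,\qquad\Pi_\ell=H^3b_\ell .$$

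A gate $j$ of $P_\ell$ at distance $k$ from the root gets the weight $\pi_j=H\,\Gamma^kb_\ell$. Define

$$\mathcal F=\sum_\ell A_\ell\,\Xi\,z_{\mathrm{root}(\ell)}+\sum_j\pi_j\psi(r_j)+\sum_\xi\Big(\gamma_\ell\,\zeta_L+\Pi_\ell\sum_{i=1}^L\psi(r_{\xi,i})\Big).\tag{4.2}$$

In the last sum, $\ell$ and $\zeta$ are the level and the chain of $\xi$. Since $\Pi_\ell/\gamma_\ell\le 2H^4/A_1\le2H^8\rho^h$ and $K$ is large,

$$2^{2^{L-2}}\gamma_\ell\ge\Pi_\ell .\tag{4.3}$$

**Scaling.** From now on assume

$$\Theta\le K^{-c}\,(BN^c)^{-h},\tag{4.4}$$

with a sufficiently large absolute constant $c$. Then $\mu\le\varepsilon\le H^{-4}$ and $A_1\ge16H^{10}\Theta$. Choose a power of two $a_\ell$ with

$$\tfrac12H^4b_\ell^{1/(2p)}\le a_\ell\le H^4b_\ell^{1/(2p)} .$$

The vector $x$ is obtained by multiplying every variable of level $\ell$ by $a_\ell$. We have

$$\varepsilon a_\ell\le\gamma_\ell/2,\qquad a_\ell\ge4\Theta/\varepsilon.\tag{4.5}$$

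In class (Q) both inequalities follow from $A_\ell\ge16H^{10}\varepsilon^{4/3}$. In class (M) the second follows from $b_\ell\ge\mu$. For the first, $A_\ell\ge16H^{10}\varepsilon\sqrt\mu\ge16H^{10}\varepsilon^2$ gives $2H^5\varepsilon(\sqrt{A_\ell}+\sqrt\mu)\le A_\ell$.

In class (Q) we let $f$ be $\mathcal F$, written as a function of $x$. In class (M) we have $\mathcal F=g_0(x)+\sum_{j=1}^M|g_j(x)|$, where $g_0$ is linear and the $g_j$ are the weighted residuals. We add variables $\tau_j$ and put

$$f(x,\tau)=g_0(x)+\sum_{j=1}^M\frac{\tau_j}H+2M\max\Big\{0,\ \max_{j,\pm}\Big(\pm g_j(x)-\frac{\tau_j}H\Big)\Big\}.\tag{4.6}$$

This is a maximum of $2M+1$ quadratics.

**Lemma 4.2.** *The function $f$ is normalized.*

*Proof.* i) A term of (4.2) belonging to level $\ell$ has coefficients at most $\mathsf PH^3b_\ell$ and degree at most $2p$. Its variables have scale at least $\frac12H^4(b_\ell/\rho)^{1/(2p)}$. As $b_\ell\le2H^{-4}$, every coefficient after scaling is at most $\mathsf P/H$, including the constant ones. The same holds for the pieces of (4.6). So the coefficient sums and $f(0)$ are at most $\mathsf P/H$.

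ii) Let $C_\xi$ be the term of $\xi$ in the last sum of (4.2), increased by $\gamma_\ell$. We omit the index $\ell$. From $\zeta_L=\zeta_{L-1}^2-r_{\xi,L}$ we get

$$C_\xi\ge\gamma\,\zeta_{L-1}^2+\tfrac12\Pi\sum_i\psi(r_{\xi,i}).$$

Hence $C_\xi$ is nonnegative and coercive in $(\xi,\zeta)$.

Let $|\xi|\ge20$. If $r_{\xi,i}\ge\zeta_{i-1}^2/2$ for some $i$, the first such index has $|\zeta_{i-1}|\ge|\zeta_0|$, and therefore $\psi(r_{\xi,i})\ge|\xi|$. Otherwise $\zeta_i\ge\zeta_{i-1}^2/2$ for all $i$, and (4.3) gives $\gamma\zeta_{L-1}^2\ge\Pi|\xi|$. In both cases $C_\xi\ge\Pi|\xi|/2$.

Thus half of the chain term of each root absorbs the corresponding linear term of (4.2), up to $20\,\Xi A_\ell$. We obtain $\mathcal F\ge\frac12\sum_\xi C_\xi-\mathsf PA_h$. Finally, (4.6) satisfies $f\ge\mathcal F+\sum_j\big|\tau_j/H-|g_j|\big|$. So in both classes $f$ is coercive and $f(0)-\inf f\le1$. □

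## 5 Analysis of the Critical Points

Throughout this section we fix an $(\varepsilon,\mu)$-critical point of $f$ and describe it in the unscaled variables. The first lemma allows us to treat the two classes together.

**Lemma 5.1.** *To every residual $r$, with weight $\omega$ in (4.2), one can attach a multiplier $\lambda$ such that*

$$|\lambda|\le2\omega|r|^{p-1},\qquad\lambda\operatorname{sign}r\ge\tfrac14\omega|r|^{p-1}\quad\text{if }|r|\ge4/H,\tag{5.1}$$

*where $|r|^0=1$. If every $\omega\psi(r)$ in (4.2) is replaced by $\lambda r$, the resulting function has partial derivatives of absolute value at most $\gamma_\ell/2$ in the variables of level $\ell$.*

*Proof.* In class (Q) take $\lambda=\omega r$ and use (4.5).

In class (M), let $\alpha^\pm$ be the weights in (2.1) of the two pieces belonging to $g_j=\omega r$. Put $\lambda=2M\omega(\alpha^+-\alpha^-)$. The statement on derivatives again follows from (4.5). The derivative in $\tau_j$ gives

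$$|1-2M(\alpha^++\alpha^-)|\le\varepsilon H\le\tfrac12,$$

and hence $|\lambda|\le2\omega$. Let $r\neq0$. The piece whose sign is opposite to that of $r$ lies at least $4M\omega|r|$ below $f$, so its weight is at most $\mu/(4M\omega|r|)$. Therefore $\lambda\operatorname{sign}r\ge\omega/2-\mu/|r|$. Since $\omega\ge H\mu$, this proves (5.1). □

The chain of $\xi$ contributes $c_\xi=\lambda_{\xi,1}\,\xi/2$ to the derivative in $\xi$.

**Lemma 5.2.** *Every main variable $\xi$, of level $\ell$, satisfies $|\xi|<20$ and $c_\xi\operatorname{sign}\xi\ge-\mathsf PA_\ell/H$. If $|\xi|\le\frac43$, then $|c_\xi|\le\mathsf PA_\ell/H$.*

*Proof.* i) We omit the indices $\xi$ and $\ell$. By Lemma 5.1,

$$|\lambda_L-\gamma|\le\gamma/2,\qquad|\lambda_i-2\zeta_i\lambda_{i+1}|\le\gamma/2\quad(i<L).\tag{5.2}$$

Moreover, $\pm r_i\ge\frac1{10}$ implies $\pm\lambda_i\ge\Pi/40$. Put $\nu_i=2\cdot5^{L-i}\gamma<\Pi/40$. We prove by downward induction:

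- (a) $\lambda_i\ge-\nu_i$;
- (b) $|\lambda_i|\le\nu_i$ if $|\zeta_{i-1}|\le\frac23$;
- (c) $\lambda_i\ge\gamma/2$ if $|\zeta_{i-1}|\ge2$.

For $i=L$ this follows from (5.2). Assume it for $i+1$.

If $\zeta_i<-\frac23$, then $r_i>\frac23$ and $\lambda_i\ge\Pi/40$. But (5.2) gives $\lambda_i\le\nu_i$, using (c) when $\zeta_i\le-2$ and (a) otherwise. So $\zeta_i\ge-\frac23$. Now (5.2) and the induction hypothesis give

$$|\lambda_i|\le\nu_i\ \text{ if }|\zeta_i|\le\tfrac23,\qquad\lambda_i\ge-\nu_i\ \text{ if }\tfrac23<\zeta_i<2,\qquad\lambda_i\ge\gamma/2\ \text{ if }\zeta_i\ge2 .$$

This proves (a). It follows that $r_i>-\frac1{10}$, that is, $\zeta_i<\zeta_{i-1}^2+\frac1{10}$, which yields (b). In case (c) we have either $\zeta_i\ge2$ or $r_i\ge2$, and both imply $\lambda_i\ge\gamma/2$.

ii) Let $|\xi|\ge20$, so that $|\zeta_0|\ge10$. We claim that $r_1>\zeta_0^2/100$. Otherwise $\zeta_1\ge0.99\,\zeta_0^2$, and $\lambda_1\le\Pi\zeta_0^2/50$ by (5.1). Then (5.2) gives $\lambda_2<\Pi/40$.

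Inductively, $\lambda_i<\Pi/40$ implies $r_i<\frac1{10}$, hence $\zeta_i\ge\zeta_{i-1}^2/2\ge99$, and hence $\lambda_{i+1}<\Pi/40$. We obtain $\zeta_{L-1}\ge2\cdot2^{2^{L-2}}$. Now (5.2) and (4.3) give $\lambda_{L-1}\ge\Pi$, a contradiction. The claim and (5.1) imply

$$|c_\xi|\ge H^3b_\ell\,|\xi|^{2p-1}/3200 .\tag{5.3}$$

iii) Let $\xi$ be a main variable of largest absolute value, and suppose $|\xi|\ge20$. All gate residuals are $O(\xi^2)$, and their partial derivatives are $O(|\xi|)$. Gates involving $\xi$ have level at most $\ell+1$, and thus weight at most $\mathsf PHb_\ell$. By (5.1), all contributions to the derivative in $\xi$ other than $c_\xi$ total at most $\mathsf PHb_\ell|\xi|^{2p-1}$. With (5.3) this contradicts Lemma 5.1.

So all main variables are smaller than $20$ in absolute value. The bounds on $c_\xi$ now follow from (a) and (b) with $i=1$. □

In particular $\mathbf y\in\Omega$. The *exact value* of a gate is the value it takes when its formula is evaluated at $\mathbf y$.

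**Lemma 5.3.** *For every register coordinate $\xi$ and every $\ell$,*

$$\Big|\sum_{j\in P_\ell}\lambda_j\frac{\partial q_j}{\partial\xi}-A_\ell\,\Xi\,\frac{\partial P_\ell}{\partial\xi}(\mathbf y)\Big|\le\frac{\mathsf PA_\ell}H .$$

*Proof.* i) Put $F_j=\lambda_i\,\partial q_i/\partial z_j$ if gate $j$ has the parent $i$, and $F_j=A_\ell\Xi$ at the root. Lemma 5.1 gives

$$|F_j-\lambda_j+c_{z_j}|\le\gamma_\ell/2 .\tag{5.4}$$

Since $|r_j|\le C/4$, we get from (5.1)

$$|\lambda_j|\le C\pi_j,\qquad|r_j|\le4/H+C|\lambda_j|/\pi_j .\tag{5.5}$$

Call gate $j$ *good* if $|q_j|\le\frac54$. A good gate satisfies

$$|\lambda_j|\le|F_j|+\mathsf PA_\ell/H .\tag{5.6}$$

For $|z_j|\le\frac43$ this follows from (5.4) and Lemma 5.2. For $|z_j|>\frac43$ we have $|r_j|\ge\frac1{12}$, and both $r_j$ and $\lambda_j$ have the sign opposite to $z_j$. Multiplying the expression in (5.4) by $\operatorname{sign}z_j$ and using the one-sided bound of Lemma 5.2 gives (5.6) again.

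ii) All gates are good. Otherwise choose a gate $j$ which is not good but has only good gates below it. Let $i$ be a gate at distance $k$ below $j$. By (5.5) and (5.6),

$$|\lambda_i|\le C^{k+1}\pi_j+\mathsf PA_\ell/H .$$

As $\pi_i=\Gamma^k\pi_j$, it follows that $|r_i|\le C^{k+2}\Gamma^{-k}+\mathsf P/H$. So $q_j$ differs from the exact value of gate $j$ by at most

$$\sum_{k\ge1}C^{2k+2}\Gamma^{-k}+\mathsf P/H<\tfrac18 .$$

The exact value lies in $[-\frac98,\frac98]$. Hence $j$ is good, a contradiction.

iii) Applying (5.6) from the root downwards gives $|\lambda_j|\le\mathsf PA_\ell$ for all gates. Then $|r_j|\le\mathsf P/H$ by (5.5), and every $z_j$ is within $\mathsf P/H$ of its exact value. In particular $|z_j|\le\frac43$, so that $|c_{z_j}|\le\mathsf PA_\ell/H$.

Now (5.4) says that $\lambda_j=F_j$ up to $\mathsf PA_\ell/H$. Hence, up to an error of the same form, $\lambda_j$ equals $A_\ell\Xi$ times the product of the exact gate derivatives on the path from the root to $j$. Summing over the leaves labelled $\xi$ and using the chain rule proves the lemma. □

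**Theorem 5.4.** *There is an absolute constant $c$ with the following property. Let a line of size $N$ and length $T$ be given, with integers $B\ge2$ and $h\ge1$ such that $B^h>T$, and put $K=hBN$. Let $\varepsilon,\mu$ be rational tolerances as in Definition 2.2 which satisfy (4.4).*

*Then one can construct a function $f$ of class (M), respectively (Q), in $K^{O(1)}$ variables, such that the signs of the coordinates of any approximate solution yield an end of the line. Construction and decoding take time polynomial in $K$ and the encoding length of the tolerances.*

*Proof.* Take $f$ from Section 4 and consider an $(\varepsilon,\mu)$-critical point. A register coordinate $\xi$ of level $\ell$ occurs only in the formulas of level at most $\ell+1$. The weights $A_{\ell'}$ of these sum to at most $2\rho A_\ell$. Lemmas 5.1 and 5.3 and estimate (4.1) give

$$|\partial E/\partial\xi+c_\xi|\le(\kappa/32+\mathsf P/H)A_\ell\le\kappa A_\ell/16 .$$

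By Lemmas 3.2 and 5.2 this excludes $|\xi|>\frac43$. So $|c_\xi|\le\mathsf PA_\ell/H$, and Proposition 3.3 applies. Either $v^0$ or the sign vector of an occupied register is an end.

The scaled coordinates of an occupied register exceed $a_\ell/4\ge\Theta/\varepsilon$ in absolute value. Their signs are therefore the same at every point within distance $\Theta/\varepsilon$. It remains to test $hB+1$ candidate states. □

## 6 Consequences of a Faster Algorithm

The next result uses no complexity assumption.

**Theorem 6.1.** *Consider class (Q), or class (M) with $\mu=\varepsilon^\beta$ for a fixed rational $\beta\in[1,2]$. Suppose that for some $\delta\in(0,1)$ a randomized algorithm finds approximate solutions in time $\langle f\rangle^{O(1)}\Theta^{-(1-\delta)}$. Then a randomized algorithm finds an end of every line in time $N^{O(1)}T^{1-\delta/2}$.*

*Proof.* Fix a small rational $\eta>0$. If $N\ge T^{\eta^2}$, walking along the line takes time $N^{O(1)}$.

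Otherwise let $B=\lceil T^\eta\rceil$ and $h=\lfloor1/\eta\rfloor+1$. Then $B^h>T$ and $K=O(T^{2\eta})$, and

$$K^c(BN^c)^h=O\big(T^{1+c'\eta}\big)$$

with an absolute constant $c'$. Choose the largest $\varepsilon=2^{-j}$ satisfying (4.4), where in class (M) we require $\beta j$ to be an integer. Then $\Theta^{-1}=O(T^{1+c'\eta})$.

Construct $f$ by Theorem 5.4, run the algorithm, and decode. The total time is $O(T^{1-\delta+c''\eta})$, where $c''$ does not depend on $\eta$. Take $\eta\le\delta/(2c'')$. □

## 7 Hard Lines

We use two assumptions. In this section $\lambda$ is a security parameter. Two distributions are *indistinguishable* if every family of circuits of size $\lambda^{O(1)}$ tells them apart with advantage $\lambda^{-\omega(1)}$.

- $(H_1)$ There is no $\delta>0$ such that a randomized algorithm decides satisfiability of CNF formulas with $q$ variables and at most $q^2$ clauses in time $O(2^{(1-\delta)q})$.
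- $(H_2)$ Indistinguishability obfuscation and injective pseudorandom generators exist.

In $(H_2)$, the obfuscator is a randomized polynomial-time map which sends a circuit to a circuit computing the same function. The images of two circuits of equal polynomial size and equal function must be indistinguishable [2]. The generator is an injective polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform input is indistinguishable from uniform.

Assumption $(H_1)$ follows from the randomized strong exponential time hypothesis [17] by sparsification [18]. Obfuscation has been constructed from well-studied assumptions [19], and any one-way permutation gives a suitable $G$.

A pseudorandom generator also yields *puncturable pseudorandom functions* $R:\{0,1\}^\lambda\to\{0,1\}^\lambda$, see [6, 23]. This means that for any fixed $t$ one can derive from the random key of $R$ a punctured key which evaluates $R$ everywhere except at $t$. Given this key, $R(t)$ is indistinguishable from uniform.

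**Proposition 7.1.** *Under $(H_1)$ and $(H_2)$, there is no $\delta>0$ such that a randomized algorithm finds an end of every line in time $N^{O(1)}T^{1-\delta}$.*

*Proof.* Suppose such an algorithm exists, with $\delta<1$. Let $\Phi$ be a formula as in $(H_1)$, and identify assignments with the integers $0\le t<2^q$. Put $\lambda=\lceil2^{\eta q}\rceil$ for a small fixed $\eta>0$, and let $q$ be large.

i) Draw a puncturable function $R$. Consider the following circuit $\mathcal C$ on inputs $(t,\sigma)$.

- If $t>2^q$ or $\sigma\ne R(t)$, it returns *reject*.
- Otherwise, if $t=2^q$ or $t$ satisfies $\Phi$, it returns *stop*.
- Otherwise it returns $R(t+1)$.

Pad $\mathcal C$ to the size of the largest circuit used in iii), and let $\widetilde{\mathcal C}$ be its obfuscation. It has $g=\lambda^{O(1)}$ nodes, with an exponent independent of $\eta$. We list them in topological order, inputs first.

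ii) We turn $\widetilde{\mathcal C}$ into a line. Let $\bar g$ be the least power of two greater than $g$. A state is a tuple $(t,i,a,b)$ with $0\le i<\bar g$, and its stamp is $t\bar g+i$. It is valid if the following hold.

- The string $a$ lists all node values of $\widetilde{\mathcal C}$ on some input $(t,\sigma)$ which is not rejected.
- If the output in $a$ is *stop*, then $i=0$ and $b$ is blank.
- If the output is a label $\sigma'$, then $b$ lists the first $\min\{i,g\}$ node values on input $(t+1,\sigma')$ and is blank thereafter.

Here blank means filled with $-1$. For $i<\bar g-1$, the map $S$ increases $i$ and fills in the next entry of $b$, if any. For $i=\bar g-1$ it returns $(t+1,0,b,\text{blank})$. The initial state is computed from $(0,R(0))$.

Validity is a conjunction of checks of single gates and of comparisons of counters. Each bit of $S$ involves one gate and such comparisons. So both have formulas of depth $O(\log g)$. Property $(L_2)$ holds because at most one $\sigma$ is accepted for each $t$. We obtain a line with $N=\lambda^{O(1)}$ and $T\le2^q\lambda^{O(1)}$. Each of its ends contains an input on which $\widetilde{\mathcal C}$ returns *stop*.

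We run the assumed algorithm on this line, with its time bound as a cut-off. We declare $\Phi$ satisfiable if the returned $t$ is a satisfying assignment. For small $\eta$ this takes time $O(2^{(1-\delta/2)q})$, and unsatisfiable formulas are never accepted.

iii) Let $\Phi$ be satisfiable, with least satisfying assignment $t^*$. We show that the procedure returns a non-rejected input with $t>t^*$ only with negligible probability. Note that it uses only $\widetilde{\mathcal C}$ and $R(0)$, and runs in time polynomial in $\lambda$.

For $t^*\le j\le2^q$, let $\mathcal C_j$ reject all inputs with $t^*<t\le j$ and agree with $\mathcal C$ elsewhere. Then $\mathcal C_{t^*}$ computes the same function as $\mathcal C$. For $j<2^q$, the circuit $\mathcal C_j$ returns no label when $t=j$. So it uses $R(j+1)$ only in the test at $t=j+1$. We pass from the obfuscation of $\mathcal C_j$ to that of $\mathcal C_{j+1}$ in four steps.

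1. Use the key punctured at $j+1$, and replace the test at $t=j+1$ by $G(\sigma)=\chi$, where $\chi=G(R(j+1))$. As $G$ is injective, the function is unchanged.
2. Replace $R(j+1)$ in the definition of $\chi$ by a uniform string.
3. Replace $\chi$ by a uniform string of length $2\lambda$.
4. Replace the circuit by $\mathcal C_{j+1}$. The function is unchanged unless $\chi$ lies in the range of $G$, which has probability $2^{-\lambda}$.

Steps 1 and 4 are indistinguishable by obfuscation, step 2 by puncturing, and step 3 by pseudorandomness of $G$. This remains true in the presence of $R(0)$, which the punctured key can compute. There are $O(2^q)=\lambda^{O(1)}$ steps in all, so the total advantage is negligible. Since security holds against circuit families, the bound is uniform in $\Phi$ and $j$.

The event in question can be tested by running the obfuscated circuit, and it is impossible for $\mathcal C_{2^q}$. This proves the claim.

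iv) The procedure therefore returns an end with $t\le t^*$ with probability at least $2/3-o(1)$. Such an end has $t=t^*$. Two independent runs give an algorithm which contradicts $(H_1)$. □

Combining Theorem 6.1 and Proposition 7.1 gives the main result.

**Theorem 7.2.** *Assume $(H_1)$ and $(H_2)$, and let $\delta>0$.*

*(a) Let $\beta\in[1,2]$ be rational. No randomized algorithm with running time*

$$\langle f\rangle^{O(1)}\,\varepsilon^{-(1+\beta/2)+\delta}$$

*finds, for every normalized maximum of quadratics and every $\varepsilon\in(0,1)$, a point within distance $\varepsilon^{\beta/2}$ of an $(\varepsilon,\varepsilon^\beta)$-critical point.*

*(b) No randomized algorithm with running time*

$$\langle f\rangle^{O(1)}\,\varepsilon^{-4/3+\delta}$$

*finds, for every normalized quartic polynomial and every $\varepsilon\in(0,1)$, a point within distance $\varepsilon^{1/3}$ of some $x$ with $\|\nabla f(x)\|\le\varepsilon$.*

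## 8 Applications

Assumptions $(H_1)$ and $(H_2)$ remain in force.

**Example 8.1. Proximity control.** Take $\beta=2$. Proposition 2.4 solves the problem with $O(\varepsilon^{-2})$ convex quadratic programs, and Theorem 7.2(a) excludes every smaller exponent. In the worst case over max-quad functions, no choice of model, second-order term or recycling strategy in [22] improves this exponent at polynomial cost per step. The lower bound extends to eigenvalue optimization, since a max-quad function is $\lambda_1\circ F$ with $F$ diagonal and quadratic.

**Example 8.2. Higher-order models.** The measure used in [8, 9] is $f(x)-\min_{\|y-x\|\le1}\phi(y,x)$. If it is at most $\varepsilon$, then $x$ is $(\varepsilon,\varepsilon)$-critical by the minimax theorem. So on class (M) no method with polynomial work per iteration attains the count $\langle f\rangle^{O(1)}\varepsilon^{-(p+1)/p}$ for any order $p\ge3$. On class (Q) the same is true for $p\ge4$. In particular, the exponent $4/3$, which Hinder [14] obtains for functions with Lipschitz first and third derivatives, cannot be lowered by assuming that all derivatives beyond the fourth vanish.

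**Remark 8.3.** Some complexity assumption is needed in Theorem 7.2, because (2.1) has rational solutions of polynomial length and can be checked in polynomial time. Any assumption which implies the conclusion of Proposition 7.1 may replace $(H_1)$ and $(H_2)$. The theorem concerns worst-case instances whose dimension grows with $1/\varepsilon$. It makes no claim about fixed dimension, or about local rates near a nondegenerate minimum.

## References

[1] T. Abbott, D. Kane and P. Valiant, On algorithms for Nash equilibria, manuscript, 2004.

[2] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan and K. Yang, On the (im)possibility of obfuscating programs, *J. ACM* 59 (2012).

[3] C.H. Bennett, Time/space trade-offs for reversible computation, *SIAM J. Comput.* 18 (1989) 766–776.

[4] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos and Ph.L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Math. Program.* 163 (2017) 359–368.

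[5] N. Bitansky, O. Paneth and A. Rosen, On the cryptographic hardness of finding a Nash equilibrium, in *Proc. FOCS*, 2015.

[6] D. Boneh and B. Waters, Constrained pseudorandom functions and their applications, in *Proc. ASIACRYPT*, 2013.

[7] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[8] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, *SIAM J. Optim.* 21 (2011) 1721–1739.

[9] C. Cartis, N.I.M. Gould and Ph.L. Toint, Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions, arXiv:2001.10802.

[10] A.R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen and G.N. Rothblum, Finding a Nash equilibrium is no easier than breaking Fiat–Shamir, in *Proc. STOC*, 2019.

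[11] D. Drusvyatskiy and C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Math. Program.* 178 (2019) 503–558.

[12] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, *J. ACM* 70 (2023).

[13] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, in *Proc. STOC*, 2024.

[14] O. Hinder, Cutting plane methods can be extended into nonconvex optimization, in *Proc. COLT*, 2018; arXiv:1805.08370.

[15] O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

[16] P. Hubáček and E. Yogev, Hardness of continuous local search: query complexity and cryptographic lower bounds, *SIAM J. Comput.* 49 (2020) 1128–1172.

[17] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001) 367–375.

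[18] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001) 512–530.

[19] A. Jain, H. Lin and A. Sahai, Indistinguishability obfuscation from well-founded assumptions, in *Proc. STOC*, 2021.

[20] J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246.

[21] Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* 108 (2006) 177–205.

[22] D. Noll, O. Prot and A. Rondepierre, A proximity control algorithm to minimize nonsmooth and nonconvex functions, *Pacific J. Optim.* 4 (2008) 571–604.

[23] A. Sahai and B. Waters, How to use indistinguishability obfuscation: deniable encryption, and more, in *Proc. STOC*, 2014.

[24] L.N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.

[25] The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880.
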